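\documentclass[letterpaper]{article}
\usepackage[totalwidth=420pt,totalheight=625pt]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{THE}{Theorem}

\newcommand{\NP}{\text{\normalfont NP}}
\newcommand{\coNP}{\text{\normalfont co-NP}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\True}{\mathrm{true}}
\newcommand{\PR}[2]{\textnormal{\textbf{#1}(#2)}}

\title{Limits of Preprocessing without Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Szeider (2011) showed that several fixed-parameter tractable problems
  from Constraint Satisfaction, Satisfiability, Global Constraints,
  Bayesian and Nonmonotonic Reasoning have no polynomial kernels unless
  the Polynomial Hierarchy collapses. We give a short proof of all these
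  lower bounds that takes only the NP-completeness of SAT for granted.
  We adapt a recent pigeonhole argument of Fomin and Golovach so that it
  works on a single formula, by adding clauses to it. Composition
  algorithms and the machinery around them are then no longer needed,
  and each lower bound follows from an elementary translation of CNF
  formulas. As in the work of Fomin and Golovach, it suffices to assume
  $\NP\neq\coNP$. As in Szeider's work, kernels are deterministic.

  \medskip\noindent\emph{Keywords:} Kernelization, Lower Bounds,
  Treewidth, Backdoors, Global Constraints, Bayesian Networks, Stable
  Models.
\end{abstract}

\section{Introduction}

Solvers for hard reasoning problems usually simplify their input before
they start to search. Parameterized complexity measures the success of
this step by the size of the resulting \emph{kernel}, an equivalent
instance that is computed in polynomial time and whose size is bounded
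in terms of a parameter of the input. One would like this bound to be a
polynomial.

\citet{Szeider11} proved that, unless $\NP\subseteq\coNP/\text{poly}$
and the Polynomial Hierarchy collapses, there is no polynomial kernel
for any of the following fixed-parameter tractable problems.
\begin{itemize}
\item Boolean constraint satisfaction, with the width of a tree
  decomposition as the parameter.
\item SAT, with the size of a strong backdoor for any fixed sub-solver,
  and 3SAT, with the size of a strong Horn or 2CNF backdoor.
\item Consistency of the global constraints \textsc{NValue},
  \textsc{Disjoint}, and \textsc{Uses}, with the number of relevant
  domain values.
\item Positive inference in Boolean Bayesian networks, with the size of
  a loop cutset.
\item Existence of a stable model of a normal logic program, with the
  feedback width.
\end{itemize}

The proof \citep[see also][]{GaspersSzeider14} has four layers.
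(1)~\emph{Composition algorithms} merge many instances of a problem into
one instance that expresses their disjunction. Three such algorithms are
used: one for constraint networks, one for 3SAT with backdoors, and a
known one for SAT parameterized by the number of variables. (2)~A
composition algorithm and a polynomial kernel are combined into a
compressor for lists of SAT instances \citep{BDFH09}. (3)~Such a
compressor implies the collapse \citep{FortnowSanthanam08}.
(4)~Reductions and a transfer theorem \citep{BTY09} carry the lower
bound from SAT to the remaining problems.

\citet{FominGolovach26} recently found a simple argument for layer~(3)
that even yields $\NP=\coNP$. They certify unsatisfiability by pruning
the search tree of a formula. If a level has too many branches, then two
sublists of branches have the same compressed image, and this collision
allows one branch to be discarded. To reach kernel lower bounds, their
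framework still passes through layers (1) and~(2), in the form of
cross-composition \citep{BJK14}. Substituting their theorem into
Szeider's proof gives the simplest previous proof that we know of.

\paragraph{Results}
We prove that a polynomial kernel for any of the listed problems implies
$\NP=\coNP$ (Theorems~\ref{the:csp}--\ref{the:sme}). Since $\NP=\coNP$
implies $\NP\subseteq\coNP/\text{poly}$ and collapses the Polynomial
Hierarchy to its first level, this includes all the lower bounds of
\citet{Szeider11}. The weaker assumption is already available through
the work of Fomin and Golovach. Our contribution is the simpler proof,
which rests on two observations.

First, the pruning argument does not need disjunctions of instances. A
set of branches can be \emph{forbidden} by adding one clause per branch,
and this introduces no new variable. We can therefore look for
collisions of the kernelization itself (Theorem~\ref{the:tool}). This
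removes layers (1) and~(2) without making layer~(3) any longer. The
transfer theorem and its NP-membership conditions are not needed either.

Second, the two problems for which Szeider designs composition
algorithms need no special treatment. The textbook splitting of long
clauses turns a formula on $n$ variables into a 3CNF formula that has
both a tree decomposition of width $n+1$ and a Horn and 2CNF backdoor of
size~$n$.

The pigeonhole step and the level-by-level pruning in
Theorem~\ref{the:tool} are those of \citet{FominGolovach26}, who also
forbid single branches in their treatment of AND-compression. Pruning a
search tree by comparing images under a reduction goes back to
\citet{Berman78} and \citet{Fortune79}, and collisions of a SAT
compressor were exploited by \citet{HarnikNaor10}. Our translations for
general backdoors, global constraints, Bayesian networks, and logic
programs are, up to small changes, the ones Szeider uses. We verify them
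in full.

\section{Formal Background}

A \emph{parameterized problem} is a set
$\PP\subseteq\Sigma^*\times\mathbb{N}$ of yes-instances, where $\Sigma$
is a finite alphabet. It has a \emph{polynomial kernel} if a
deterministic algorithm maps each instance $(y,k)$, in time polynomial
in $|y|+k$, to an instance $(y',k')$ with the same answer such that
$|y'|+k'$ is bounded by a polynomial in~$k$.

A \emph{clause} is a set of literals, and a \emph{CNF formula} is a set
of clauses, written in some fixed order. We denote the set of variables
of $F$ by $\var(F)=\{x_1,\dots,x_n\}$. A \emph{model} of $F$ is a
satisfying assignment, which we view as a string in $\{0,1\}^n$. We call
$F$ \emph{nontrivial} if it has at least one clause and no empty clause.
Deciding whether a nontrivial CNF formula is unsatisfiable is
$\coNP$-complete \citep{Cook71}.

A \emph{translation} into $\PP$ is a polynomial-time algorithm that maps
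each nontrivial CNF formula $F$ on $n$ variables to an instance $(y,k)$
such that $k$ is bounded by a polynomial in $n$, and $(y,k)\in\PP$ if
and only if $F$ is satisfiable. This is the usual notion of a polynomial
parameter transformation from SAT parameterized by the number of
variables. All our translations have $k\leq 2n$, and their polynomial
running time will be evident.

\section{A Tool for Kernel Lower Bounds}

\begin{THE}\label{the:tool}
  If there is a translation into $\PP$ and $\PP$ has a polynomial
  kernel, then $\NP=\coNP$.
\end{THE}

\begin{proof}
  Let $K(F)$ be the kernel of the translation of $F$, written in binary.
  The map $K$ is computable in polynomial time, and two formulas with
  the same image are both satisfiable or both unsatisfiable. Fix a
  polynomial $t=t(n)$ with positive integer coefficients such that
  $K(F)$ has fewer than $t$ bits whenever $F$ has $n$ variables.

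  For $u\in\{0,1\}^i$ with $1\leq i\leq n$, the clause
  \[
    C_u=\{\,x_j : u_j=0\,\}\cup\{\,\neg x_j : u_j=1\,\}
  \]
  is false under exactly those assignments that start with $u$. For a
  set $A$ of such strings, put $F_A=F\cup\{\,C_u : u\in A\,\}$. This
  formula is nontrivial and has the same $n$ variables as~$F$.

  We claim that the following nondeterministic algorithm recognizes the
  unsatisfiable nontrivial formulas $F$ in polynomial time. Initially
  the set $S$ contains only the empty string.
  \begin{quote}
  \begin{tabbing}
    \quad\=\quad\=\kill
    \textbf{for} $i=1,\dots,n$:\\
    \> replace $S$ by $\{\,u0,\,u1 : u\in S\,\}$;\\
    \> \textbf{while} $|S|\geq t$:\\
    \>\> guess $A,B\subseteq S$ and $u\in A\setminus B$, and reject
         unless $K(F_A)=K(F_B)$;\\
    \>\> add $C_u$ to $F$ and remove $u$ from $S$;\\
    accept if and only if no string in $S$ is a model of $F$.
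  \end{tabbing}
  \end{quote}

  \emph{The running time is polynomial.} We always have $|S|\leq 2t$.
  Hence the inner loop is executed at most $2nt$ times in total, and $K$
  is applied only to formulas of polynomial size.

  \emph{An unsatisfiable input is accepted by some computation.} If
  $|S|\geq t$, then $S$ has at least $2^t$ subsets, but only $2^t-1$
  binary strings are shorter than $t$. So $K(F_A)=K(F_B)$ for two
  distinct subsets $A,B$, which we can name so that
  $A\setminus B\neq\emptyset$. Thus some computation reaches the last
  line. It accepts because $F$ has no model.

  \emph{A satisfiable input is never accepted.} Each step preserves the
  property that every model of the current formula $F$ starts with a
  string in $S$. Moreover, $F$ stays satisfiable. Indeed, suppose that
  $F$ is satisfiable and that adding $C_u$ makes it unsatisfiable. Then
  all models of $F$ start with~$u$. So $F_A$ is unsatisfiable, as
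  $u\in A$. But $F_B$ is satisfiable, as the strings in $B$ have the
  same length as $u$ and differ from it. This contradicts
  $K(F_A)=K(F_B)$. Hence, if the last line is reached, the set
  $S\subseteq\{0,1\}^n$ contains a model of~$F$.

  So a $\coNP$-complete problem belongs to $\NP$, and $\NP=\coNP$.
\end{proof}

\section{Constraint Networks}

A \emph{constraint network} over $\{0,1\}$ consists of variables and
constraints, where each constraint lists the allowed combinations of
values for a tuple of variables. In its \emph{constraint graph}, two
variables are adjacent if they share a constraint. A \emph{tree
decomposition} of this graph is a tree whose nodes carry sets of
variables, called bags, such that each vertex and each edge lies in some
bag, and the bags containing any given vertex form a subtree. Its
\emph{width} is the largest bag size minus one.
\begin{quote}
  \PR{$\{0,1\}$-CSP}{width}

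  \emph{Instance:} A constraint network over $\{0,1\}$ with a tree
  decomposition of its constraint graph.

  \emph{Parameter:} The width of the decomposition.

  \emph{Question:} Does some assignment satisfy all constraints?
\end{quote}

We use the standard splitting of clauses \citep[cf.][]{Karp72}. For each
clause $C=(\ell_1\vee\dots\vee\ell_r)$ of a formula $F$ we take a
\emph{chain} of new variables $z^C_0,\dots,z^C_r$ and replace $C$ by
\begin{equation}\label{eq:split}
  (z^C_0),\qquad
  (\neg z^C_{j-1}\vee\ell_j\vee z^C_j)\quad\text{for }1\leq j\leq r,
  \qquad (\neg z^C_r).
\end{equation}
Let $F^*$ be the resulting formula. If an assignment falsifies $C$, then
\eqref{eq:split} forces $z^C_0,\dots,z^C_r$ to be true in turn, and the
last clause fails. If it satisfies $C$, then we satisfy \eqref{eq:split}
by making $z^C_j$ true exactly when $\ell_1,\dots,\ell_j$ are all false.
Thus $F^*$ is satisfiable if and only if $F$ is.

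\begin{THE}\label{the:csp}
  If \PR{$\{0,1\}$-CSP}{width} has a polynomial kernel, then
  $\NP=\coNP$.
\end{THE}

\begin{proof}
  Write each clause of $F^*$ as a constraint, listing its at most seven
  satisfying tuples. Enumerate the new variables, chain after chain, as
  $y_1,\dots,y_s$. The path with the bags $\var(F)\cup\{y_j,y_{j+1}\}$,
  $1\leq j<s$, is a tree decomposition of width $n+1$. This is a
  translation, so Theorem~\ref{the:tool} applies.
\end{proof}

\section{Satisfiability}

For a partial assignment $\tau$, the formula $F[\tau]$ arises from $F$
by deleting satisfied clauses and false literals. Given a class $\CCC$
of formulas, a set $B\subseteq\var(F)$ is a (strong)
\emph{$\CCC$-backdoor} of $F$ if $F[\tau]\in\CCC$ for every assignment
$\tau$ to $B$ \citep{WGS03}.
\begin{quote}
  \PR{SAT}{$\CCC$-backdoor}

  \emph{Instance:} A CNF formula $F$ with a $\CCC$-backdoor $B$.

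  \emph{Parameter:} $|B|$.

  \emph{Question:} Does $F$ have a model?
\end{quote}
A \emph{sub-solver} $\AAA$ is a polynomial-time algorithm that decides
satisfiability on some class of formulas, and it is identified with that
class. Of the further conditions in its definition we need only
\emph{trivial solvability}: the class contains the formula with no
clauses and the formula whose only clause is empty.

\begin{THE}\label{the:sat}
  If \PR{SAT}{$\AAA$-backdoor} has a polynomial kernel for some
  sub-solver $\AAA$, then $\NP=\coNP$.
\end{THE}

\begin{proof}
  By trivial solvability, $\var(F)$ is an $\AAA$-backdoor of $F$. Apply
  Theorem~\ref{the:tool} to the translation $F\mapsto(F,\var(F))$.
\end{proof}

The problem \PR{3SAT}{$\CCC$-backdoor} is the restriction to formulas
with at most three literals per clause. The class \textsc{Horn} consists
of the formulas with at most one positive literal per clause, and 2CNF
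of those with at most two literals per clause.

\begin{THE}\label{the:3sat}
  If \PR{3SAT}{\textsc{Horn}-backdoor} or \PR{3SAT}{2CNF-backdoor} has a
  polynomial kernel, then $\NP=\coNP$.
\end{THE}

\begin{proof}
  After any assignment to $\var(F)$, all that remains of
  \eqref{eq:split} are unit clauses and clauses
  $(\neg z^C_{j-1}\vee z^C_j)$. So $\var(F)$ is both a
  \textsc{Horn}-backdoor and a 2CNF-backdoor of $F^*$. Apply
  Theorem~\ref{the:tool} to the translation $F\mapsto(F^*,\var(F))$.
\end{proof}

\section{Global Constraints}

Here each variable $v$ has a finite domain $\dom(v)$, and $\dom(X)$ is
the union of the domains of the variables in $X$. A global constraint is
\emph{consistent} if its variables can be given values from their
domains that meet its requirement. We consider three constraints, with
the parameters of \citet{Bessiere08}.
\begin{itemize}
\item $\textsc{NValue}(X,N)$ requires that the variables in $X$ take
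  exactly $N$ distinct values. The parameter is $dx=|\dom(X)|$.
\item $\textsc{Disjoint}(X,Y)$ requires that no value is taken both in
  $X$ and in $Y$. The parameter is $dxy=|\dom(X)\cap\dom(Y)|$.
\item $\textsc{Uses}(X,Y)$ requires that every value taken in $X$ is
  also taken in $Y$. The parameter is $dy=|\dom(Y)|$.
\end{itemize}

\begin{THE}\label{the:global}
  If the consistency problem for \textsc{NValue}, \textsc{Disjoint}, or
  \textsc{Uses} has a polynomial kernel for the parameter $dx$, $dxy$,
  or $dy$, respectively, then $\NP=\coNP$.
\end{THE}

\begin{proof}
  Following \citet{Bessiere04,Bessiere09}, we use literals as values.
  Given $F$, let $V=\{v_1,\dots,v_n\}$ with
  $\dom(v_i)=\{x_i,\neg x_i\}$, and let $W=\{\,w_C : C\in F\,\}$ with
  $\dom(w_C)=C$.

  Read the values of $V$ as the true literals of an assignment. They
  extend to a solution of $\textsc{Uses}(W,V)$ exactly when every clause
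  contains a true literal. The constraint $\textsc{NValue}(V\cup W,n)$
  has the same solutions, since $V$ alone takes $n$ distinct values. For
  $\textsc{Disjoint}(V,W)$, read the values of $V$ as the false
  literals. Again they extend to a solution exactly when every clause
  contains a true literal. There are only $2n$ values, so we have three
  translations, and Theorem~\ref{the:tool} applies.
\end{proof}

\section{Bayesian Reasoning}

A Boolean \emph{Bayesian network} is an acyclic digraph whose nodes are
Boolean random variables. Each node has a table of its probabilities
conditional on its parents, and the joint distribution is the product of
these tables. A \emph{loop cutset} is a set of nodes whose deletion
leaves no cycle in the underlying undirected graph. The problem
\textbf{Positive-BN-Inference} asks whether $\Pr(v=\True)>0$ for a given
node~$v$. The next theorem holds whether the parameter is the size of a
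given loop cutset or of a smallest one.

\begin{THE}\label{the:bn}
  If \PR{Positive-BN-Inference}{loop cutset size} has a polynomial
  kernel, then $\NP=\coNP$.
\end{THE}

\begin{proof}
  As in \citet{Cooper90} and \citet{Szeider11}, the network evaluates
  $F$ on a random assignment. First add the clauses $(x_i\vee\neg x_i)$,
  $1\leq i\leq n$, to $F$, and let $C_1,\dots,C_m$ be the resulting
  clauses. The nodes $x_1,\dots,x_n$ have no parents and are true with
  probability $1/2$. Every other node is a deterministic function of at
  most two parents. We put $d_0=\True$, and for
  $C=C_i=(\ell_1\vee\dots\vee\ell_r)$ we put
  \[
    z^C_0=\True,\qquad
    z^C_j=z^C_{j-1}\wedge\neg\ell_j\quad(1\leq j\leq r),\qquad
    d_i=d_{i-1}\wedge\neg z^C_r.
  \]
  Then $d_m$ is true exactly when all clauses are, so
  $\Pr(d_m=\True)>0$ if and only if $F$ is satisfiable.

  Deleting $x_1,\dots,x_n$ leaves a tree, namely the path
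  $d_0,\dots,d_m$ with the chains attached to it. No smaller loop cutset
  exists, since the clauses $C=(x_i\vee\neg x_i)$ give $n$ disjoint
  triangles $x_i,z^C_1,z^C_2$. Hence we have a translation with
  parameter $n$, and Theorem~\ref{the:tool} applies.
\end{proof}

\section{Nonmonotonic Reasoning}

A normal \emph{logic program} $P$ is a finite set of rules
\[
  h\leftarrow a_1\wedge\dots\wedge a_p\wedge
  \neg b_1\wedge\dots\wedge\neg b_q
\]
over atoms. For a set $I$ of atoms, the \emph{reduct} $P^I$ is obtained
by dropping each rule that has some $b_j\in I$ and erasing the negative
literals of the other rules. The set $I$ is a \emph{stable model} if it
is the least set closed under the rules of $P^I$
\citep{GelfondLifschitz88}. The problem \textbf{SME} asks whether $P$
has a stable model.

In the \emph{undirected dependency graph} of $P$, the head $h$ of each
rule is joined to each $a_j$ by an edge, and to each $b_j$ by a path of
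length two through a new vertex. The \emph{feedback width} of $P$ is the
least number of atoms that meet all cycles of this graph \citep{GSS02}.

\begin{THE}\label{the:sme}
  If \PR{SME}{feedback width} has a polynomial kernel, then
  $\NP=\coNP$.
\end{THE}

\begin{proof}
  We use a variant of the encoding of \citet{Niemela99}. For each
  $x\in\var(F)$, the program $P$ has the rules $x\leftarrow\neg\hat x$
  and $\hat x\leftarrow\neg x$. It has one further atom $f$, and for
  each clause $(\ell_1\vee\dots\vee\ell_r)$ of $F$ the rule
  \[
    f\leftarrow\neg f\wedge\bar\ell_1\wedge\dots\wedge\bar\ell_r,
  \]
  where $\bar\ell$ is the literal complementary to $\ell$.

  Let $I$ be a stable model. Then $f\notin I$, since otherwise $P^I$ has
  no rule that derives $f$. Make exactly the variables in $I$ true. If
  this assignment falsified a clause, the rule of that clause would
  force $f\in I$. So $F$ is satisfiable. Conversely, for a model $\tau$
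  of $F$, let
  $I=\{\,x : \tau(x)=1\,\}\cup\{\,\hat x : \tau(x)=0\,\}$. In $P^I$ the
  rules for the atoms $x$ and $\hat x$ derive exactly $I$. No rule for
  $f$ applies, since $\tau$ falsifies no clause. So $I$ is stable.

  Deleting $\var(F)\cup\{f\}$ from the dependency graph leaves only
  isolated vertices and disjoint paths centered at the atoms $\hat x$.
  On the other hand, the $n$ pairs $x,\hat x$ and the dependence of $f$
  on itself give $n+1$ disjoint cycles. Thus the feedback width is
  $n+1$.\footnote{The cycle at $f$ consists of two parallel edges. If
    parallel edges are identified, then deleting $\var(F)$ leaves $f$ as
    the center of a star, and the feedback width is exactly $n$.}
  We have a translation, and Theorem~\ref{the:tool} applies.
\end{proof}

\section{Conclusion}

Assuming $\NP\neq\coNP$, all the kernel lower bounds of
\citet{Szeider11} follow from one pigeonhole argument and elementary
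translations. The problems have a common feature: each can express any
number of clauses over $n$ variables with a parameter of at most $2n$. A
polynomial kernel must therefore confuse different sets of added
clauses, and these collisions yield short certificates of
unsatisfiability. The proof never uses that the output is an instance of
the same problem, so under the same assumption it also excludes
deterministic polynomial compression into any other language. It does
use that the entire output is short, and it says nothing about the
Turing kernels that Szeider proposed as an alternative.

\begin{thebibliography}{99}
\small

\bibitem[Berman(1978)]{Berman78}
P.~Berman. Relationship between density and deterministic complexity of
NP-complete languages. In \emph{Proc.\ ICALP}, 1978.

\bibitem[Bessi\`ere et~al.(2004)]{Bessiere04}
C.~Bessi\`ere, E.~Hebrard, B.~Hnich, and T.~Walsh. The complexity of
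global constraints. In \emph{Proc.\ AAAI}, 2004.

\bibitem[Bessi\`ere et~al.(2008)]{Bessiere08}
C.~Bessi\`ere, E.~Hebrard, B.~Hnich, Z.~Kiziltan, C.-G.~Quimper, and
T.~Walsh. The parameterized complexity of global constraints. In
\emph{Proc.\ AAAI}, 2008.

\bibitem[Bessi\`ere et~al.(2009)]{Bessiere09}
C.~Bessi\`ere, E.~Hebrard, B.~Hnich, Z.~Kiziltan, and T.~Walsh. Range
and Roots: Two common patterns for specifying and propagating counting
and occurrence constraints. \emph{Artificial Intelligence} 173, 2009.

\bibitem[Bodlaender et~al.(2009a)]{BDFH09}
H.~L. Bodlaender, R.~G. Downey, M.~R. Fellows, and D.~Hermelin. On
problems without polynomial kernels. \emph{J.\ Comput.\ Syst.\ Sci.} 75,
2009.

\bibitem[Bodlaender et~al.(2009b)]{BTY09}
H.~L. Bodlaender, S.~Thomass\'e, and A.~Yeo. Kernel bounds for disjoint
cycles and disjoint paths. In \emph{Proc.\ ESA}, 2009.

\bibitem[Bodlaender et~al.(2014)]{BJK14}
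H.~L. Bodlaender, B.~M.~P. Jansen, and S.~Kratsch. Kernelization lower
bounds by cross-composition. \emph{SIAM J.\ Discrete Math.} 28, 2014.

\bibitem[Cook(1971)]{Cook71}
S.~A. Cook. The complexity of theorem-proving procedures. In
\emph{Proc.\ STOC}, 1971.

\bibitem[Cooper(1990)]{Cooper90}
G.~F. Cooper. The computational complexity of probabilistic inference
using Bayesian belief networks. \emph{Artificial Intelligence} 42, 1990.

\bibitem[Fomin and Golovach(2026)]{FominGolovach26}
F.~V. Fomin and P.~A. Golovach. Kernelization lower bounds under
$\mathrm{NP}\neq\mathrm{coNP}$. arXiv:2612.25558, 2026.

\bibitem[Fortnow and Santhanam(2008)]{FortnowSanthanam08}
L.~Fortnow and R.~Santhanam. Infeasibility of instance compression and
succinct PCPs for NP. In \emph{Proc.\ STOC}, 2008.

\bibitem[Fortune(1979)]{Fortune79}
S.~Fortune. A note on sparse complete sets. \emph{SIAM J.\ Comput.} 8,
1979.

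\bibitem[Gaspers and Szeider(2014)]{GaspersSzeider14}
S.~Gaspers and S.~Szeider. Guarantees and limits of preprocessing in
constraint satisfaction and reasoning. \emph{Artificial Intelligence}
216, 2014. arXiv:1406.3124.

\bibitem[Gelfond and Lifschitz(1988)]{GelfondLifschitz88}
M.~Gelfond and V.~Lifschitz. The stable model semantics for logic
programming. In \emph{Proc.\ ICLP/SLP}, 1988.

\bibitem[Gottlob et~al.(2002)]{GSS02}
G.~Gottlob, F.~Scarcello, and M.~Sideri. Fixed-parameter complexity in
AI and nonmonotonic reasoning. \emph{Artificial Intelligence} 138, 2002.

\bibitem[Harnik and Naor(2010)]{HarnikNaor10}
D.~Harnik and M.~Naor. On the compressibility of NP instances and
cryptographic applications. \emph{SIAM J.\ Comput.} 39, 2010.

\bibitem[Karp(1972)]{Karp72}
R.~M. Karp. Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, Plenum, 1972.

\bibitem[Niemel\"a(1999)]{Niemela99}
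I.~Niemel\"a. Logic programs with stable model semantics as a constraint
programming paradigm. \emph{Ann.\ Math.\ Artif.\ Intell.} 25, 1999.

\bibitem[Szeider(2011)]{Szeider11}
S.~Szeider. Limits of preprocessing. In \emph{Proc.\ AAAI}, 2011.
arXiv:1104.5566.

\bibitem[Williams et~al.(2003)]{WGS03}
R.~Williams, C.~Gomes, and B.~Selman. Backdoors to typical case
complexity. In \emph{Proc.\ IJCAI}, 2003.

\end{thebibliography}
\end{document}
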